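# The Worst Case of the Best Spectral Bound for Max k-Cut

Claude

*Autonomous unpublished manuscript*

**Abstract**

Anjos and Neto introduced upper bounds for the maximum $k$-cut problem that combine the eigenvalues of a perturbed adjacency matrix with distances that are NP-hard to compute. The best of these bounds is never worse than the Frieze–Jerrum semidefinite relaxation. We ask whether it is better in the worst case, for nonnegative edge weights. For every $k\ge3$ it is not: the two bounds have exactly the same worst-case ratio, even on dense unweighted graphs. For $k=2$ the answer on dense graphs is the opposite. If an unweighted graph has $n$ nodes and $\omega(n^{5/3})$ edges, its maximum cut is at least $1/(2-\alpha)-o(1)\approx0.8917$ times the best spectral bound, where $\alpha\approx0.8786$ is the Goemans–Williamson constant.

*Keywords:* Max $k$-cut, Spectral bounds, Semidefinite relaxation, Integrality gap

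## 1. Introduction

Exact methods for graph partitioning depend on good upper bounds, and eigenvalues are a classical source of them. We consider Max $k$-Cut, in which the nodes of an edge-weighted graph are to be divided into at most $k$ parts so that the edges between different parts have maximum total weight. Anjos and Neto [2] gave a family of spectral bounds for this problem, indexed by a real number $r$ and a perturbation matrix $Q$. They proved that the best member $\widehat Z_k$ of the family is at most the semidefinite bound $Z_k$ of Frieze and Jerrum [8], and they observed strict improvements on many small graphs.

It is natural to ask whether $\widehat Z_k$ has a better worst-case guarantee than $Z_k$. Hardness of approximation does not decide this, because the spectral bounds contain NP-hard subproblems. Moreover, a bad instance has to defeat all choices of $r$ and $Q$ at once.

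Our contribution is to show that the answer depends on $k$.

- Let $k\ge3$. Splitting the nodes of a nonnegatively weighted graph into very unequal numbers of twins changes neither the optimum nor $Z_k$, but it makes $\widehat Z_k$ converge to $Z_k$. Consequently the two bounds have the same worst-case ratio, and this remains true on dense unweighted graphs (Corollary 4.3 and Theorem 4.4).
- Let $k=2$. The perturbation proposed in [2] gives exactly the Goemans–Williamson ratio $\alpha$, again even on dense graphs. A different perturbation raises the ratio to at least $1/(2-\alpha)-o(1)$ on all unweighted graphs with $\omega(n^{5/3})$ edges (Theorem 5.4 and Corollary 5.5).

We do not determine the worst-case ratio of $\widehat Z_2$ over all graphs.

Section 2 recalls the bounds and earlier work, and Section 3 rewrites the spectral bounds as integrals. Section 4 contains the negative results and Section 5 the positive result for $k=2$. Section 6 concludes.

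The following notation is used throughout. A graph $G=(V,E)$ has $n$ nodes and a weighted adjacency matrix $W$ with zero diagonal. *All weights are nonnegative*, and their total $w$ is positive. The total weight between disjoint node sets $A,B$ is $w[A,B]$, and the maximum weight of a $k$-cut is $mc_k(G)$. We write $\deg(u)$ for the weighted degree, $\Delta$ for its maximum, and $\bar d=2w/n$ for its average. The diagonal matrix of degrees is $\Lambda$, and $L=\Lambda-W$ is the Laplacian.

The all-ones vector and matrix are $\vec1$ and $J$, and $[m]=\{1,\dots,m\}$. For matrices, $X\bullet Y=\sum_{u,v}X_{uv}Y_{uv}$, $\|X\|_1=\sum_{u,v}|X_{uv}|$, and $\|X\|$ is the spectral norm.

The *worst-case ratio* of an upper bound $Z$ on $mc_k$ is $\inf_G mc_k(G)/Z(G)$. A *dense sequence* is a sequence of unweighted graphs with $n\to\infty$ and $\liminf|E|/n^2>0$. The *dense ratio* of $Z$ is the infimum of $\liminf mc_k/Z$ over all dense sequences. It is at least the worst-case ratio.

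## 2. Related work

The relaxation of Frieze and Jerrum [8] is

$$Z_k(G)=\max\Big\{\frac{k-1}{k}\sum_{u<v}W_{uv}(1-X_{uv})\ :\ X\succeq0,\ X_{uu}=1,\ X_{uv}\ge-\frac1{k-1}\Big\}.\tag{1}$$

Each factor $\frac{k-1}k(1-X_{uv})$ lies in $[0,1]$, so $Z_k\le w$. Let $\gamma_k$ denote the worst-case ratio of $Z_k$. For $k=2$ it was determined by Goemans and Williamson and by Feige and Schechtman.

**Theorem 2.1.** [9, 7] *We have*
$$\gamma_2=\alpha:=\min_{0<\varphi\le\pi}\frac{2\varphi}{\pi(1-\cos\varphi)}=0.87856\ldots$$

For $k\ge3$, the rounding algorithm of [8] bounds $\gamma_k$ from below. If the Unique Games Conjecture holds and $\mathcal P\ne\mathcal{NP}$, then the hardness results of Heilman [10] and of Khot et al. [12] give $\gamma_3=0.836008\ldots$ and $\gamma_k=1-1/k+(2+o(1))(\ln k)/k^2$. Our results are unconditional and do not use these values.

Bounds involving a single eigenvalue appear in [6, 17, 14, 1]. For $k=2$, Ben-Ameur and Neto [4, 5] used the whole spectrum, together with the distances from $\{-1,1\}^n$ to sums of eigenspaces. They also showed that these distances are NP-hard to compute. Malik et al. [13] and Sun et al. [16] improved on the semidefinite bound by means of a distance of the same kind, taken at an optimal dual solution.

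To state the bounds of Anjos and Neto, call a symmetric matrix $Q$ *admissible* if its off-diagonal entries are nonpositive, and put $q=-\sum_{u<v}Q_{uv}$. Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $W+Q$. Let $d_{l,r}$ be the distance from $\{r,1\}^n$ to the span of the first $l$ vectors of a corresponding orthonormal eigenbasis.

**Theorem 2.2.** [2] *For every $r\ne1$ and every admissible $Q$, the value $mc_k(G)$ is at most*

$$U_k(r,Q)=\frac{(r^2+k-1)(2w+\operatorname{tr}Q-n\lambda_1)-2(2r+k-2)q-k\sum_{l=1}^{n-1}(\lambda_{l+1}-\lambda_l)d_{l,r}^2}{2(r-1)^2}.\tag{2}$$

**Remark** Formula (2) is what relations (11), (13) and (14) of [2] prove. Display (9) in the manuscript of [2] has $2\operatorname{tr}Q$ in place of $\operatorname{tr}Q$. This is a misprint, since $Q=-tI$ would then send the bound to $-\infty$.

The best spectral bound is $\widehat Z_k(G)=\inf_{r,Q}U_k(r,Q)$.

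By semidefinite duality, $Z_k$ is the minimum of $\frac{k-1}k(w+\frac12\operatorname{tr}Q)+\frac qk$ over admissible $Q$ with $W+Q\succeq0$. We call the minimizers *dual optimal*. They are the perturbations proposed and tested in [2], where it is shown that they satisfy $U_k(1-k,Q)\le Z_k$. If $\widetilde Z_k$ denotes the infimum of (2) over all $r$ and all dual optimal $Q$, then

$$mc_k\le\widehat Z_k\le\widetilde Z_k\le Z_k\le w.\tag{3}$$

We know of no published determination of the worst-case ratio of $\widehat Z_k$ or $\widetilde Z_k$.

Our proofs use the hyperplane rounding of [9]. Node classes of rapidly growing sizes, as in Section 4, are familiar from extremal constructions such as [15]. In Section 5, auxiliary nodes with large diagonal entries create an effective interaction among the other nodes. This idea comes from the perturbation gadgets of Hamiltonian complexity [11].

## 3. An integral form of the spectral bounds

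For a symmetric matrix $M$, let $P_t(M)$ be the orthogonal projection onto the sum of its eigenspaces with eigenvalue greater than $t$. This projection is constant between consecutive eigenvalues, so

$$\sum_{l=1}^{n-1}(\lambda_{l+1}-\lambda_l)d_{l,r}^2=\int_{\lambda_1}^\infty\min_{z\in\{r,1\}^n}\|P_t(W+Q)z\|^2\,dt.\tag{4}$$

Given $r$ and $Q$, we set

$$\theta=\frac1{1-r},\qquad M=W+Q-\lambda_1I\succeq0,\qquad\tau=\operatorname{tr}M,\qquad\sigma=\vec1^{\,T}M\vec1=2w+\tau-2q,$$

$$\Gamma_\theta=\int_0^\infty\min_{y\in\{-\theta,1-\theta\}^n}\|P_t(M)y\|^2\,dt.$$

Note that $\tau,\sigma\ge0$ and that $\int_0^\infty P_t(M)\,dt=M$.

**Lemma 3.1.** *With this notation,*

$$2U_k(r,Q)=2w+\tau+(k\theta^2-2\theta)\sigma-k\Gamma_\theta.\tag{5}$$

*Proof.* Division by $r-1$ maps $\{r,1\}$ to $\{1-\theta,-\theta\}$. Furthermore,
$$\frac{2r+k-2}{(r-1)^2}=k\theta^2-2\theta,\qquad\frac{r^2+k-1}{(r-1)^2}=1+k\theta^2-2\theta.$$
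Substitute these identities and (4) into (2). □

For fixed $Q$, we use (5) to define the bound $U(\theta)$ for every real $\theta$. The next lemma restricts the parameters that can improve on the trivial bound $w$.

**Lemma 3.2.** *Let $k\ge2$. If $\theta\ge\frac12$, then $U(\theta)\ge U(1-\theta)$. If $\theta\le\frac12$ and $U(\theta)<w$, then*

$$\theta>0,\qquad(1-2\theta)\tau\le2w,\qquad\|M\|_1\le\tau+4w.\tag{6}$$

*Proof.* Replacing $y$ by $-y$ shows that $\Gamma_\theta=\Gamma_{1-\theta}$. Hence $2U(\theta)-2U(1-\theta)=(k-2)(2\theta-1)\sigma$, which proves the first claim.

Taking $y=-\theta\vec1$ for all $t$ gives $\Gamma_\theta\le\theta^2\sigma$, and therefore $2U(\theta)\ge2w+\tau-2\theta\sigma$. If $U(\theta)<w$, this forces $\theta>0$. The identity

$$2w+\tau-2\theta\sigma=(1-2\theta)(2w+\tau)+4\theta q\tag{7}$$

then gives $(1-2\theta)\tau+4\theta q<4\theta w$. For $\theta\le\frac12$ we obtain $(1-2\theta)\tau\le2w$ and $q\le w$. Finally, $\|M\|_1\le\tau+2w+2q$. □

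In Section 5 we need an estimate in the other direction.

**Lemma 3.3.** *If $Q$ is admissible and $\lambda_1\le0$, then*

$$U_2(-1,Q)\le\frac{w+q}2+\frac14\operatorname{tr}Q+\frac14\int_{\lambda_1}^0\max_{x\in\{-1,1\}^n}\|x-P_t(W+Q)x\|^2\,dt.$$

*Proof.* Put $k=2$ and $r=-1$ in (2), and discard the part $t>0$ of the integral (4). Then use $-n\lambda_1=\int_{\lambda_1}^0n\,dt$ and $n-\|P_tx\|^2=\|x-P_tx\|^2$. □

## 4. Graphs on which the spectral bounds reduce to $Z_k$

In the integral $\Gamma_\theta$, a different vector $y$ may be chosen for each $t$. We construct graphs in which, for each $t$, the restriction of $y$ to two values matters on essentially one class of nodes. On the other classes it can be relaxed at almost no cost.

### 4.1. Separating the scales of a matrix

The following lemma applies to every positive semidefinite matrix. This is what allows us to treat all perturbations at once.

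**Lemma 4.1.** *Let $p\ge2$ be an integer. Let $(V_1,\dots,V_m)$ be a partition of $V$ into nonempty sets whose sizes satisfy $n_{i+1}\ge p^{2p}n_i$, and let $M\succeq0$ be indexed by $V$. There exist a map $c:V\to[m]$ and a partition of $[0,\infty)$ into intervals $I_1,\dots,I_m$ such that*

*(a) for each $i$, at most $n_i/p$ nodes $u\in V_i$ have $c(u)\ne i$;*

*(b) the matrices $M_i=\int_{I_i}P_t(M)\,dt$ satisfy*
$$e:=\sum_{i=1}^m\ \sum_{u:\,c(u)\ne i}(M_i)_{uu}\le\frac{6m}p\|M\|_1.$$

*Proof.* The case $M=0$ is trivial, so by scaling we assume $\|M\|_1=1$. Put $\rho_u=\sum_v|M_{uv}|$. Then $\sum_u\rho_u=1$ and $\operatorname{tr}M\le1$.

Fix $i\in[m-1]$ and consider the numbers $t=p^{1-2j}/n_i$ for $j\in[p]$. The $p$ intervals $(t/p,\,pt]$ are disjoint. Hence one of these numbers, which we call $t_i$, satisfies

$$\sum_{u:\ t_i/p<\rho_u\le pt_i}\rho_u\le\frac1p,\qquad\frac p{n_{i+1}}\le t_i\le\frac1{pn_i}.\tag{8}$$

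In particular $t_1>\dots>t_{m-1}$. Set $t_0=\infty$, $t_m=0$ and $I_i=[t_i,t_{i-1})$. For $u\in V_j$ with $\rho_u\in I_l$, define $c(u)=\min(j,l)$.

If $u\in V_j$ and $c(u)\ne j$, then $\rho_u\ge t_{j-1}\ge p/n_j$. At most $n_j/p$ nodes have this property, which proves (a).

To prove (b), fix $i$. We have $0\preceq M_i\preceq M$ and $\|M_i\|\le t_{i-1}$. If $i<m$, then also $\operatorname{rank}M_i\le1/t_i$, because $M$ has at most $1/t_i$ eigenvalues above $t_i$. A node with $c(u)\ne i$ either lies in $V_1\cup\dots\cup V_{i-1}$ or has $\rho_u\notin I_i$. It therefore belongs to one of the following four groups, of which the first two occur only for $i>1$ and the last only for $i<m$. We bound the sum of $(M_i)_{uu}$ over each group.

- The nodes of $V_1\cup\dots\cup V_{i-1}$ contribute at most $2n_{i-1}t_{i-1}\le2/p$.
- There are at most $1/(pt_{i-1})$ nodes with $\rho_u>pt_{i-1}$. They contribute at most $1/p$.
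- The nodes with $t_{i-1}\le\rho_u\le pt_{i-1}$ or $t_i/p<\rho_u<t_i$ contribute at most $2/p$, by (8) and $(M_i)_{uu}\le\rho_u$.
- On the nodes with $\rho_u\le t_i/p$, the principal submatrix of $M$ has absolute row sums, and hence norm, at most $t_i/p$. The corresponding submatrix of $M_i$ has norm at most $t_i/p$ and rank at most $1/t_i$. Its trace is thus at most $1/p$.

The total is at most $6/p$ for each $i$. □

### 4.2. Graded graphs

We say that $G$ is *$K$-graded* if $V$ is partitioned into nonempty independent sets $V_1,\dots,V_m$, of sizes $n_1,\dots,n_m$, such that $n_{i+1}\ge Kn_i$ for $i<m$ and $\deg(u)\le2w/n_i$ for all $u\in V_i$. Its *quotient* is the graph on $[m]$ with edge weights $w[V_i,V_j]$.

**Theorem 4.2.** *Let $k,m\ge2$ and $0<\varepsilon\le1$. There is an integer $K$ such that every $K$-graded graph $G$ with $m$ classes and quotient $H$ satisfies*

$$U_k(r,Q)\ge Z_k(H)-\varepsilon w$$

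*for all $r\ne1$ and all admissible $Q$, provided that $k\ge3$. If $k=2$, the same holds for all $r\neq1$ and all admissible $Q$ with $\tau\le8w/\varepsilon$.*

*Proof.* Let $p=\lceil40km/\varepsilon^2\rceil$ and $K=p^{2p}$. Fix $Q$ and write $U=U(\theta)$. By Lemma 3.2 and the inequality $Z_k(H)\le w$, we may assume that $\theta\le\frac12$ and that (6) holds. Apply Lemma 4.1 to $M$.

Let $X$ be an optimal solution of (1) for $H$, written as the Gram matrix of unit vectors $g_1,\dots,g_m$. The matrix $\widetilde X$ with entries $\widetilde X_{uv}=X_{c(u)c(v)}$ is feasible for $G$. Let $f$ be its objective value. By Lemma 4.1(a) and the degree condition, the edges meeting a node that $c$ moves out of its class have total weight at most $2mw/p$. Hence

$$w\ge f\ge Z_k(H)-\frac{2mw}p\ge Z_k(H)-\frac{\varepsilon w}{40}.\tag{9}$$

Let $\mu_i$ be the minimum of $y^TM_iy$ over $y\in\{-\theta,1-\theta\}^n$. Using one vector $y$ on each interval $I_i$ gives $\Gamma_\theta\le\sum_i\mu_i$. Given $z\in[-\theta,1-\theta]^n$, we may round its coordinates independently to $\{-\theta,1-\theta\}$ while preserving their means. This shows that

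$$\mu_i\le z^TM_iz+\sum_u(M_i)_{uu}(z_u+\theta)(1-\theta-z_u).\tag{10}$$

We choose $z$ according to the size of $\tau$.

*Case 1: $\tau\le8w/\varepsilon$.* Fix $i$ and put $a_u=X_{i,c(u)}$. For every vector $b$,
$$(a^Tb)^2=\Big\langle g_i,\sum_ub_ug_{c(u)}\Big\rangle^2\le b^T\widetilde Xb,$$
so $aa^T\preceq\widetilde X$. Let $\xi$ equal $1$ with probability $1/k$ and $0$ otherwise, and set
$$z=\Big(\frac1k-\theta\Big)\vec1+\Big(\xi-\frac1k\Big)a.$$
The number $z_u+\theta$ is either $(1+(k-1)a_u)/k$ or $(1-a_u)/k$. It lies in $[0,1]$ because $-\frac1{k-1}\le a_u\le1$, and it equals $\xi$ when $c(u)=i$. Moreover,
$$\mathbb E\,zz^T\preceq Y:=\Big(\frac1k-\theta\Big)^2J+\frac{k-1}{k^2}\widetilde X.$$
The matrix $Y$ does not depend on $i$. Taking expectations in (10) and summing over $i$, we get $\Gamma_\theta\le M\bullet Y+e/4$.

The matrix $\frac{k-1}k\widetilde X+\frac1kJ$ has unit diagonal and nonnegative entries. Since $Q$ is admissible,
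$$kM\bullet Y-(k\theta^2-2\theta)\sigma=M\bullet\Big(\frac{k-1}k\widetilde X+\frac1kJ\Big)\le\tau+2(w-f).$$
Substitution in (5) yields $U\ge f-ke/8$. By (6) we have $\|M\|_1\le12w/\varepsilon$, so $ke/8\le9kmw/(p\varepsilon)\le9\varepsilon w/40$. Together with (9), this settles Case 1.

*Case 2: $\tau>8w/\varepsilon$ and $k\ge3$.* Put $\delta=1-2\theta$. By (6) and Lemma 4.1(b),

$$0\le\delta<\frac\varepsilon4,\qquad\delta e\le\frac{6m}p(\delta\tau+4\delta w)\le\frac{36mw}p.\tag{11}$$

We first construct a random vector $s\in\{-1,1\}^m$ such that, for all $i,j$,

$$\frac2k\cdot\frac{k-1}k(1-X_{ij})\le\Pr[s_i\ne s_j]\le\frac2k.\tag{12}$$

For $k\ge4$, let $s$ be uniformly distributed with probability $4/k$, and let $s=\vec1$ otherwise.

For $k=3$, round $g_1,\dots,g_m$ with a random hyperplane. Then $\Pr[s_i\ne s_j]=\varphi/\pi$, where $\varphi=\arccos X_{ij}\le2\pi/3$. The function $(1-\cos\varphi)/\varphi$ increases on $(0,2\pi/3]$, because $\tan(\varphi/2)\le\varphi$ there. It is therefore at most $9/(4\pi)$ on this interval, and (12) follows.

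Set $x_u=s_{c(u)}$, and apply (10) with $z=-\theta s_ix$. Every coordinate of $z$ is $\pm\theta$, and $z_u=-\theta$ when $c(u)=i$. For the other nodes, $(z_u+\theta)(1-\theta-z_u)\le2\theta\delta\le\delta$. Summing over $i$ and taking expectations gives
$$\Gamma_\theta\le\theta^2\,\mathbb E\,x^TMx+\delta e.$$
Using the lower bound of (12) for $W$ and the upper bound for $Q$, we obtain
$$\sigma-\mathbb E\,x^TMx=4\sum_{u<v}(W_{uv}+Q_{uv})\Pr[x_u\ne x_v]\ge\frac8k(f-q).$$
Now (5), (7) and $0<\theta\le\frac12$ imply
$$2U\ge4\theta q+8\theta^2(f-q)-k\delta e\ge2(1-\delta)^2f-k\delta e.$$
By (11), it follows that $U\ge f-\varepsilon w/2-18\varepsilon w/40$. Inequality (9) completes the proof. □

### 4.3. Blow-ups and worst-case ratios

Let $H$ be a graph on $[m]$ with weights $h_{ij}$. The *blow-up* $H[n_1,\dots,n_m]$ replaces each node $i$ by $n_i$ nonadjacent copies, and joins each copy of $i$ to each copy of $j$ with weight $h_{ij}/(n_in_j)$.

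This operation preserves $mc_k$ and $Z_k$. Indeed, a solution for $H$ extends to the copies with the same value. Conversely, restricting a solution for the blow-up to one random copy of each node preserves its value in expectation.

**Corollary 4.3.** *For every $k\ge3$ and every graph $H$,*
$$\widehat Z_k(H[n_1,\dots,n_m])\to Z_k(H)\qquad\text{as }\ \min_in_{i+1}/n_i\to\infty.$$

*Proof.* A copy of $i$ has degree at most $w/n_i$. Hence, for any $K$, the blow-up is eventually $K$-graded with quotient $H$. Apply Theorem 4.2 and (3). □

For example, it is shown in [2] that $mc_4(K_{30})=\widehat Z_4(K_{30})=337$, whereas $Z_4(K_{30})=337.5$. Every blow-up of $K_{30}$ still has optimum $337$, yet $\widehat Z_4$ comes arbitrarily close to $337.5$ on suitable blow-ups.

**Theorem 4.4.** *For every $k\ge3$, the worst-case ratio and the dense ratio of $\widehat Z_k$ are both equal to $\gamma_k$. For every $k\ge2$, the same is true of $\widetilde Z_k$ and of $Z_k$.*

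*Proof.* By (3), all these ratios are at least $\gamma_k$. It remains to bound from above the dense ratio of $\widehat Z_k$ for $k\ge3$, and that of $\widetilde Z_2$.

Fix a graph $H$ on $[m]$ with total weight $1$, fix $0<\varepsilon<\frac12$, and take $K$ from Theorem 4.2. For an integer $N$, let $V_i$ have $n_i=K^iN$ nodes. Join each node of $V_i$ to each node of $V_j$ independently with probability $h_{ij}K^{-i-j}$. The expected adjacency matrix is $N^2$ times that of $H[n_1,\dots,n_m]$.

There are $O(N)$ nodes and $k^{O(N)}$ partitions into at most $k$ parts. By Hoeffding's inequality and a union bound, there is an outcome $G_N$ in which all $k$-cuts and all quantities $w[V_i,V_j]$ are within $o(N^2)$ of their expectations, and all degrees are within $o(N)$ of theirs. Thus $G_N$ has $(1+o(1))N^2$ edges, the sequence $(G_N)$ is dense, and
$$mc_k(G_N)=(mc_k(H)+o(1))N^2.$$
A node of $V_i$ has degree at most $(1+o(1))N^2/n_i$, so $G_N$ is $K$-graded for large $N$. Its quotient has semidefinite value $(Z_k(H)+o(1))N^2$.

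For $k\ge3$, Theorem 4.2 now gives
$$\limsup_{N\to\infty}\frac{mc_k(G_N)}{\widehat Z_k(G_N)}\le\frac{mc_k(H)}{Z_k(H)-\varepsilon}.$$
For $k=2$, a dual optimal $Q$ satisfies $\frac w2+\frac14\operatorname{tr}Q\le Z_2\le w$ and $\lambda_1\ge0$. Hence $\tau\le2w$, and the same inequality holds for $\widetilde Z_2$. Let $\varepsilon\to0$ and take the infimum over $H$. □

## 5. Improving on the Goemans–Williamson ratio

Case 2 in the proof of Theorem 4.2 requires $k\ge3$. We now show that for $k=2$, perturbations with large $\tau$ do give a better ratio. We first bound $mc_2$ by a certificate that involves the exact maximum of a positive semidefinite form over $\{-1,1\}^n$. We then show that $\widehat Z_2$ can reproduce such a certificate when the form has low rank.

### 5.1. A certificate involving the Laplacian

Put $\beta=1-\alpha$.

**Lemma 5.1.** *There is a diagonal matrix $D_0$ such that*
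$$0\preceq D_0\preceq\Lambda,\qquad W+D_0+\beta L\succeq0,\qquad\frac w2+\frac14\operatorname{tr}D_0\le mc_2(G).$$

*Proof.* Let $F=W+\beta L=\alpha W+\beta\Lambda$. Consider the dual pair of programs
$$\max\{-F\bullet X:X\succeq0,\ X_{uu}\le1\},\qquad\min\{\operatorname{tr}D:D\succeq0\text{ diagonal},\ F+D\succeq0\}.$$
Both are strictly feasible, so they have optimal solutions $X$ and $D_0$ of equal value. If $(D_0)_{uu}>0$, complementary slackness gives $X_{uu}=1$ and $((F+D_0)X)_{uu}=0$. Hence
$$(D_0)_{uu}=-\beta\deg(u)-\alpha\sum_vW_{uv}X_{uv}\le\deg(u).$$

Write $X_{uv}=a_ua_v\cos\varphi_{uv}$, where $a_u\in[0,1]$ and $\varphi_{uv}$ is the angle between unit vectors $g_u$ and $g_v$. Using $a_u^2+a_v^2\ge2a_ua_v$ and then the definition of $\alpha$, we get
$$\operatorname{tr}D_0=-F\bullet X\le2\sum_{u<v}W_{uv}a_ua_v\big(\alpha(1-\cos\varphi_{uv})-1\big)\le2\sum_{u<v}W_{uv}a_ua_v\Big(\frac{2\varphi_{uv}}\pi-1\Big).$$
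The last expression equals $-\mathbb E\,z^TWz$, where $z_u=a_u\operatorname{sign}\langle g,g_u\rangle$ and $g$ is a standard Gaussian vector. Since $W$ has zero diagonal, the maximum of $-z^TWz$ over $[-1,1]^n$ is attained on $\{-1,1\}^n$. This maximum is $4mc_2(G)-2w$. □

The next lemma will let us replace $\beta L$ by a matrix of low rank.

**Lemma 5.2.** *Let $A$ be a symmetric matrix of order $n$ with at most $R$ negative eigenvalues. Suppose that $B\succeq0$ and $A+B\succ0$. Then there is $S\in\mathbb R^{n\times R}$ with $SS^T\preceq B$ and $A+SS^T\succeq0$.*

*Proof.* The statement is invariant under congruence, so we may assume that $A+B=I$ and that $B$ is diagonal. At most $R$ diagonal entries of $B$ exceed $1$. Let $SS^T$ be obtained by keeping these entries and replacing the others by zero. □

### 5.2. Encoding a low-rank form in the perturbation

Constants implied by $O(\cdot)$ are absolute in the rest of this section.

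**Proposition 5.3.** *Let $R\ge1$ be an integer with $R^2\Delta\le w$. Let $D$ be diagonal, with $0\preceq D\preceq2\Delta I$ and $\operatorname{tr}D\le4w$. Let $S\in\mathbb R^{n\times R}$ satisfy $SS^T\preceq\Lambda$ and $W+D+SS^T\succeq0$. Put $\mu=\max_{x\in\{-1,1\}^n}\|S^Tx\|^2$. Then*

$$\widehat Z_2(G)\le\frac w2+\frac14\operatorname{tr}D+\frac\mu4+O\Big(\Big(\frac{R^2\Delta}w\Big)^{1/6}w\Big).$$

*Proof.* Set
$$\kappa=\Big(\frac w{R^2\Delta}\Big)^{1/3}\ge1,\qquad T_1=\kappa\Delta,\qquad T_2=\kappa RT_1,$$
so that $RT_2=R\sqrt{T_1w}=w/\kappa$. Since $w\le n\Delta/2$, we have $2R\le n$. Choose any $2R$ nodes as *auxiliary nodes*, and let $V_0$ be the set of the remaining nodes.

Let $B$ be the principal submatrix of $W+D$ on $V_0$, and let $S_0$ consist of the rows of $S$ in $V_0$. Write $S_0=S_+-S_-$ in terms of its entrywise positive and negative parts, and put $\bar S=S_++S_-$.

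We record some estimates. The inequality $SS^T\preceq\Lambda$ implies $\mu\le2w$, so each column of $S$ has $\ell_1$-norm at most $\sqrt{2w}$. It also implies $\|S_0\|^2\le\Delta$, and then $\|\bar S\|^2\le R\Delta$ by comparison with the Frobenius norm. The absolute row sums of $B$ are at most $3\Delta$, and their total is at most $6w$. Thus $\|B\|\le3\Delta$, and every sign vector $x_0$ on $V_0$ satisfies

$$\|S_0^Tx_0\|^2\le\mu,\qquad\|\bar S^Tx_0\|^2\le2Rw,\qquad\|Bx_0\|^2\le18\Delta w.\tag{13}$$

The first of these inequalities follows by convexity, after extending $x_0$ by zeros.

*The perturbation.* Divide the auxiliary nodes into two groups of $R$ nodes, and define $Q$ by

$$W+Q=\begin{pmatrix}B&-\sqrt{2T_1}\,S_-&-\sqrt{2T_1}\,S_+\\-\sqrt{2T_1}\,S_-^T&-\frac{T_2+T_1}2I&-\frac{T_2-T_1}2I\\-\sqrt{2T_1}\,S_+^T&-\frac{T_2-T_1}2I&-\frac{T_2+T_1}2I\end{pmatrix}.$$

Since $W$ is nonnegative, $Q$ is admissible. The edges meeting auxiliary nodes have total weight at most $2R\Delta$, so

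$$\operatorname{tr}Q\le\operatorname{tr}D,\qquad q\le2R\Delta+2R\sqrt{T_1w}+\frac{RT_2}2\le\frac{5w}\kappa.\tag{14}$$

Replace each pair of corresponding auxiliary coordinates by their difference and their sum, each divided by $\sqrt2$. In this orthonormal basis, $W+Q$ becomes

$$A=\begin{pmatrix}B&\sqrt{T_1}\,S_0&-\sqrt{T_1}\,\bar S\\\sqrt{T_1}\,S_0^T&-T_1I&0\\-\sqrt{T_1}\,\bar S^T&0&-T_2I\end{pmatrix}.$$

*The eigenvalues.* The Schur complement of the last $2R$ coordinates is $B+S_0S_0^T+(T_1/T_2)\bar S\bar S^T$, which is positive semidefinite. Hence $A$ has exactly $2R$ negative eigenvalues. Interlacing with the last $R$ coordinates, and with the last $2R$, gives

$$\lambda_R\le-T_2,\qquad\lambda_{2R}\le-T_1.\tag{15}$$

Interlacing with the first $n-R$ coordinates, and the norm estimates above, give

$$|\lambda_{R+1}|\le T_1+3\Delta+\sqrt{T_1\Delta}\le(1+4\kappa^{-1/2})T_1,\qquad|\lambda_1|\le\|A\|\le6T_2.\tag{16}$$

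Let $\Pi_j$ be the projection onto the span of the first $j$ eigenvectors. The projection $I-P_t(A)$ is dominated by $\Pi_R$ for $t<\lambda_{R+1}$, and by $\Pi_{2R}$ for $t<0$. The integral in Lemma 3.3 is therefore at most

$$6T_2\max_x\|\Pi_Rx\|^2+(1+4\kappa^{-1/2})\,T_1\max_x\|\Pi_{2R}x\|^2,\tag{17}$$

where $x$ ranges over the sign vectors, expressed in the new basis.

*The projections.* Such a vector has the form $x=(x_0,x_1,x_2)$, where $x_0$ is a sign vector on $V_0$ and $\|x_1\|^2+\|x_2\|^2=2R$. We compare it with
$$y=\Big(x_0,\ 0,\ -\frac{\sqrt{T_1}}{T_2}\bar S^Tx_0\Big),\qquad\text{for which}\qquad Ay=\Big(Bx_0+\frac{T_1}{T_2}\bar S\bar S^Tx_0,\ \sqrt{T_1}\,S_0^Tx_0,\ 0\Big).$$
By (13), the first block of $Ay$ has norm at most $4\sqrt{2\Delta w}$. Hence
$$\|Ay\|^2\le T_1\Big(\mu+\frac{32w}\kappa\Big),\qquad T_2\|x-y\|^2\le4RT_2+\frac{4RT_1w}{T_2}=\frac{8w}\kappa.$$
By (15), we have $\|\Pi_Ry\|\le\|Ay\|/T_2$ and $\|\Pi_{2R}y\|\le\|Ay\|/T_1$. Since $T_1/T_2\le1/\kappa$ and $\mu\le2w$, it follows that
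$$\sqrt{T_2}\,\|\Pi_Rx\|=O\big(\sqrt{w/\kappa}\big),\qquad\sqrt{T_1}\,\|\Pi_{2R}x\|\le\sqrt\mu+O\big(\sqrt{w/\kappa}\big).$$
Thus (17) is at most $\mu+O(w\kappa^{-1/2})$. Lemma 3.3 and (14) give the result. □

### 5.3. The ratio on dense graphs

**Theorem 5.4.** *There is an absolute constant $C$ such that every graph with weights in $[0,1]$ satisfies*

$$\widehat Z_2(G)\le(2-\alpha)\,mc_2(G)+C\Big(\frac{n\Delta}{\bar d^{\,3}}\Big)^{1/10}w.$$

*Proof.* Put $\varepsilon=(n\Delta/\bar d^{\,3})^{1/10}$. Since $\widehat Z_2\le w$, we may assume $\varepsilon\le\frac12$. Take $D_0$ from Lemma 5.1 and let $D=D_0+\varepsilon\bar dI$. Then
$$0\preceq D\preceq2\Delta I,\qquad\operatorname{tr}D=\operatorname{tr}D_0+2\varepsilon w\le4w,\qquad W+D+\beta L\succ0.$$

Since $\operatorname{tr}W^2\le n\bar d$, at most $R=\lfloor n/(\varepsilon^2\bar d)\rfloor$ eigenvalues of $W$ are below $-\varepsilon\bar d$. Hence $W+D$ has at most $R$ negative eigenvalues. Note that $R\ge1$ and $R^2\Delta/w\le2\varepsilon^6\le1$.

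Lemma 5.2 provides $S\in\mathbb R^{n\times R}$ with $W+D+SS^T\succeq0$ and $SS^T\preceq\beta L\preceq2\beta\Lambda\preceq\Lambda$. For every sign vector $x$ we have $\|S^Tx\|^2\le\beta x^TLx\le4\beta\,mc_2(G)$. Proposition 5.3 and Lemma 5.1 now give
$$\widehat Z_2(G)\le\frac w2+\frac14\operatorname{tr}D_0+\beta\,mc_2(G)+O(\varepsilon w)\le(1+\beta)\,mc_2(G)+O(\varepsilon w).\qquad\square$$

**Corollary 5.5.** *Along every sequence of unweighted graphs with $|E|/n^{5/3}\to\infty$,*
$$\liminf\frac{mc_2(G)}{\widehat Z_2(G)}\ge\frac1{2-\alpha}=0.8917\ldots$$
*In particular, for $k\ge2$, the dense ratio of $\widehat Z_k$ exceeds that of $Z_k$ if and only if $k=2$.*

*Proof.* We have $n\Delta/\bar d^{\,3}\le n^5/(8|E|^3)$ and $mc_2(G)\ge w/2$, so the first claim follows from Theorem 5.4. The second then follows from Theorems 2.1 and 4.4. □

**Remark** These results concern the strength of the family (2) and make no algorithmic claim. Max-Cut on dense graphs has a polynomial-time approximation scheme [3].

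## 6. Conclusion

For $k\ge3$ and nonnegative weights, no choice of $r$ and $Q$ gives the spectral bounds of Anjos and Neto a better worst-case ratio than the Frieze–Jerrum relaxation, even when all distances are computed exactly. Their advantage on any given graph can be made arbitrarily small by splitting nodes. For $k=2$ the same is true of dual optimal perturbations, but other perturbations improve on the Goemans–Williamson ratio by a constant on dense graphs. Our construction uses the off-diagonal entries of $Q$, although the corresponding constraints of (1) are redundant for $k=2$.

Two questions remain for $k=2$. We do not know whether the worst-case ratio of $\widehat Z_2$ exceeds $\alpha$ without a density assumption, and we do not know the exact value of its dense ratio.
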